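# Estimating the Temporal 1-Form at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic phase records the lasting effect of a perturbation on an oscillator. Wilshin, Kvalheim, Scott and Revzen proposed learning its differential, the "Temporal 1-Form", from noisy states and velocities. Their convergence theorem requires the noise to vanish, and it supplies a rate only for finite-dimensional models. We give a new algorithm and prove that it: (i) converges at any fixed level of centered sub-Gaussian noise; (ii) recovers an $\alpha$-Hölder form in dimension $n$ from $N$ uniformly sampled states with uniform error $(\log N/N)^{\alpha/(2\alpha+n+1)}$, for every $\alpha>0$, even if the vector field is only $C^1$; (iii) recovers the derivatives of the form, which determine isochron curvature; (iv) tolerates arbitrary errors of small mean square. Lower bounds match these rates up to constants. We also determine the minimax rate for states on a grid, which can be strictly slower when $n\ge4$.

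## I. Phase as a statistical target

Phase models of locomotion, neurons and chemical reactions often have to be built from measurements alone. It is then natural to ask how accurately isochrons and phase response curves can be recovered from a given amount of data.

Wilshin, Kvalheim, Scott and Revzen [1] fit the differential $d\phi$ of the phase by least squares. Their main guarantee [1, Theorem 3] says that the large-sample uniform error tends to zero *as the noise level tends to zero*. Their explicit rate needs a compact model class containing a ball of its affine hull, and such a class is finite-dimensional.

Here we remove both restrictions and find the best possible rate. The main text describes the algorithm and the results. Formal statements, proofs and further discussion of earlier work are in the Supplemental Information (SI).

## II. Differential equations and data

Let $\dot x=f(x)$ be a $C^1$ system in $\mathbb R^n$, $n\ge2$, with flow $\Phi_t$ and an exponentially stable limit cycle $\Gamma$ of angular frequency $\omega$. On the basin of $\Gamma$, the Temporal 1-Form $d\phi$ is the only continuous closed 1-form with
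$$\langle d\phi,f\rangle=\omega. \tag{1}$$

We observe $N$ pairs $(x_i,\dot x_i)$ with
$$\dot x_i=f(x_i)+e_i+b_i. \tag{2}$$
The $e_i$ are centered errors of size $\sigma$. The $b_i$ are arbitrary errors of mean square at most $\kappa$. The analysis in [1] treats all noise as being of the second kind.

We write $\alpha>0$ for the Hölder smoothness of $d\phi$ and $s\in[1,\alpha+1]$ for that of $f$, and set
$$k=\lceil\alpha\rceil-1,\qquad m=\max(\alpha,s).$$
Two indices are needed because the phase can be much smoother than the dynamics. For example, an oscillator $\dot\theta=1$, $\dot r=g(r,\theta)$ has phase $\theta$ however rough the $C^1$ function $g$ is.

## III. Estimating phase by averaging residuals

The estimator of [1] minimizes $N^{-1}\sum_i(\langle\beta(x_i),\dot x_i\rangle-\omega)^2$ over closed forms $\beta$. This is biased at fixed noise.

To see why, take $\dot r=-r\log r$ and $\dot\theta=1+\log r$, whose phase is $\theta+\log r$. Fit $\beta=d\theta+a\,dr/r$ to independent states with a density on an annulus about the cycle, with independent noise of covariance $\sigma^2\mathrm{Id}$. The cost tends to
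$$(1-a)^2\,\mathbb E\log^2r+\sigma^2(1+a^2)\,\mathbb E r^{-2}.$$
Its minimizer is strictly below the true value $a=1$ whenever $\sigma>0$.

The bias disappears if residuals are averaged before their size is measured. Equation (1) says that the true residual vanishes along whole trajectories, so we can average over tubes of width $h$ and length of order one. Such a tube holds about $Nh^{n-1}$ observations. The difficulties are that the tubes must be estimated from the same data, and that the vector field defining them may be much rougher than the form we seek.

## IV. Algorithm

The states lie in a bounded open set $W$ whose closure is in the basin. We estimate $d\phi$ on $U$, where $U\Subset V\Subset W$ are open and $\Subset$ denotes compact containment.

Fix a smooth probability density $\varrho$ supported in the unit ball. Let $\pi_0=1,\pi_1,\dots$ be an orthonormal basis, in $L^2(\varrho)$, of the polynomials of degree at most $k$. For a bandwidth $h$, define local moments componentwise by
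$$M_ag(x)=\int\varrho(z)\pi_a(z)\,g(x+hz)\,dz.$$

### A. Weighting the observations

We consider two sampling schemes, with a constant $c_*>0$.

**(S1) Fixed states.** Every half-open axis-parallel cube of side $\ell$ in $W$ contains at least $c_*N\ell^n$ states.

Tile space by cubic blocks of side $J\ell$, each divided into $J^n$ cells of side $\ell$. Choose the integer $J=J(n,k)$ so that a polynomial of degree at most $k+1$ varies on each cell by at most half its supremum norm on the block.

In each block contained in $W$, form $q=\lceil c_*N\ell^n\rceil$ disjoint groups of states, each with one state per cell. Given values $y_i$, fit a polynomial of degree at most $k+1$ to each group by least squares, and average the $q$ fits. Use zero on the remaining blocks. This defines a piecewise polynomial $Iy=\sum_i\lambda_iy_i$, and we put $w_i=M_0\lambda_i$.

**(S2) Random states.** The states are independent with a known density $\rho$ on $W$, where $c_*\le\rho\le1/c_*$. We put
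$$w_i(x)=\frac{\varrho((x_i-x)/h)}{Nh^n\rho(x_i)}.$$

### B. Fitting a closed form

Compute the velocity moments
$$F_a(x)=\sum_iw_i(x)\,\pi_a\Big(\frac{x_i-x}{h}\Big)\dot x_i,$$
and define
$$\widehat C(\beta)=\sup_{y}\left|\int_0^t\Big(\sum_a\langle M_a\beta,F_a\rangle(y(\tau))-\omega\Big)d\tau\right|. \tag{3}$$
The supremum is over all solutions $y:[0,t]\to V$ of $\dot y=F_0(y)$ with $t\le1$.

The estimate $\widehat{d\phi}$ is any form that minimizes (3), to within $h^{\alpha+1}$, among closed forms on $W$ with $\alpha$-Hölder norm at most $L$. This is a convex problem. The bandwidth is
$$h=\begin{cases}\max\Big\{\big(\kappa+\sigma^2\tfrac{\log N}{N}\big)^{\frac1{2\alpha+n+1}},\ \ell^{\frac m{\alpha+1}}\Big\}&\text{under (S1)},\\[6pt] \big(\kappa+(1+\sigma^2)\tfrac{\log N}{N}\big)^{\frac1{2\alpha+n+1}}&\text{under (S2)}.\end{cases} \tag{4}$$

## V. Performance of the algorithm

### A. Random states

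Under (S2), at a fixed noise level $\sigma\in(0,1]$, Theorems 3 and 4 show that the minimax uniform error has order
$$\Big(\kappa+\frac{\log N}N\Big)^{\frac\alpha{2\alpha+n+1}}. \tag{5}$$
The smoothness of $f$ does not appear.

For comparison, the usual adjoint equation for the phase response involves $Df$. The optimal uniform rate for $Df$ has exponent $(s-1)/(2s+n)$ [2]. This is smaller than the exponent in (5) even when $s=\alpha+1$, and it degenerates to zero at $s=1$.

### B. States on a grid

For a grid, or any quasi-uniform set of states, the minimax uniform error has order
$$\Big(\kappa+\frac{\sigma^2\log N}N\Big)^{\frac\alpha{2\alpha+n+1}}+N^{-\frac{m\alpha}{n(\alpha+1)}}, \tag{6}$$
uniformly in $\sigma\in[0,1]$ and small $\kappa$.

At fixed $\sigma>0$ and $\kappa=0$, the last term dominates exactly when
$$m(2\alpha+n+1)<n(\alpha+1). \tag{7}$$
This never happens if $n\le3$ or $s=\alpha+1$. For $\alpha=s=1$ it happens in every dimension $n\ge4$. In dimension eight, for instance, the exponent is then $1/11$ for random states and $1/16$ for a grid.

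For derivatives of integer order $j<\alpha$, the factor $\alpha$ in the numerators of the exponents in (5) and (6) becomes $\alpha-j$.

### C. General classes and dependent states

Theorem 2 keeps the assumptions of [1] on the oscillator, the compact model class and the states. It shows that a simpler averaged cost is consistent under martingale noise of any fixed variance. Theorem 1 gives the original least squares estimator a rate over Hölder classes, in terms of the total noise level.

## VI. Conclusion

The convergence theorem of [1] is strengthened in four ways.

1. Centered noise need not be small.
2. Rates hold over infinite-dimensional classes, at finite sample size.
3. Derivatives of the form are covered, an extension that [1] deferred.
4. The rates are optimal in sample size and in both noise levels, including the logarithm.

The rate theorem requires data on a neighborhood of $\overline U$, and the algorithm uses known smoothness and noise bounds. We do not address adaptation to these quantities, sharp constants or numerical performance.

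## References

[1] S. Wilshin, M. D. Kvalheim, C. Scott and S. Revzen, *Estimating phase from observed trajectories using the Temporal 1-Form*, arXiv:2203.04498 (2022). Theorem numbers refer to the March 2022 version.

[2] C. J. Stone, Ann. Statist. **10**, 1040 (1982).

[3] N. Namura, S. Takata, K. Yamaguchi, R. Kobayashi and H. Nakao, arXiv:2203.01663 (2022).

[4] T. Yamamoto, H. Nakao and R. Kobayashi, arXiv:2409.03290 (2024).

[5] S. Koyama and R. Kobayashi, arXiv:2606.26847 (2026).

[6] P. Giesl, B. Hamzi, M. Rasmussen and K. N. Webster, arXiv:1601.01568 (2016).

[7] C. Schötz, arXiv:2407.14989 (2024); C. Schötz and M. Siebel, arXiv:2407.14993 (2024); H. Henneuse, arXiv:2503.08355 (2025).

[8] V. Koltchinskii, L. Sakhanenko and S. Cai, Ann. Statist. **35**, 1576 (2007).

[9] L. Sakhanenko, *Lower bounds for accuracy of estimation in diffusion tensor imaging*, Theory Probab. Appl. **54** (2010).

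[10] S. Oh and L. Sakhanenko, arXiv:2612.15854 (2026).

[11] H. J. Bierens, J. Econometrics **20**, 105 (1982); M. A. Domínguez and I. N. Lobato, Econometrica **72**, 1601 (2004).

[12] P. Constantin, W. E and E. S. Titi, Comm. Math. Phys. **165**, 207 (1994).

[13] A. M. Davie, *Differential equations driven by rough paths: an approach via discrete approximation*, Appl. Math. Res. Express (2008); R. Catellier and M. Gubinelli, Stochastic Process. Appl. **126**, 2323 (2016).

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).

# Supplemental Information (SI)

## Appendix A: Analysis of the algorithm

### 1. The Temporal 1-Form and earlier work

Phase has also been estimated by polynomial regression [3], Gaussian process interpolation [4] and normal form fitting [5]. We know of no earlier minimax rate for this problem. Related error bounds concern Lyapunov functions [6] and the vector field itself [7].

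The closest statistical theory concerns integral curves of a noisily observed field over a finite time [8–10]. The effective sample size $Nh^{n-1}$ goes back to Koltchinskii, Sakhanenko and Cai [8]. In that theory the bias is governed by the smoothness of $f$. The recent treatment [10] assumes $f\in C^2$ and $\log N/(Nh^{n+2})\to0$. At our optimal bandwidth for fixed noise, the latter condition fails when $\alpha\le1/2$.

Several of our tools are borrowed. Testing residuals against functions is standard for conditional moment restrictions [11]. The cancellation in Lemma 3 is a commutator estimate of the type in [12]. The doubling argument in Lemma 5 follows ideas from rough differential equations [13]. The reductions to testing in Theorem 4 are standard [14].

We use two facts from [1, Theorem 1 and Lemmas 2–3]. First, the form is invariant: $d\phi(\Phi_tx)D\Phi_t(x)=d\phi(x)$. Second, on any forward invariant open neighborhood of $\Gamma$ in the basin, it is the only continuous closed solution of (1). As in [1], "closed" means locally exact.

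For $r>0$, let $\|g\|_r$ be the Hölder norm on $W$. It bounds the derivatives of order at most $\lceil r\rceil-1$, and the Hölder seminorm of exponent $r-\lceil r\rceil+1$ of the top derivatives along segments in $W$. In particular $\|\cdot\|_1$ is a Lipschitz norm. Write $U^H=\bigcup_{x\in U}\overline B(x,H)$.

Except in Theorem 2, we assume that $U$ is *thick*: for some $c_U>0$, every set $U\cap B(x,H)$ with $x\in U$ and $0<H\le1$ contains a ball of radius $c_UH$.

Let $\Pi_x=\mathrm{Id}-\omega^{-1}f(x)\otimes d\phi(x)$ be the projection along $f$ onto the tangent space of the isochron. Define $\mathcal O(L)$ to be the class of $C^1$ oscillators of frequency $\omega$ such that the basin contains $\overline W$, the set $U$ is a forward invariant neighborhood of the cycle, and
$$\|f\|_s\le L,\qquad\|d\phi\|_\alpha\le L,\qquad\|\Pi_{\Phi_tx}D\Phi_t(x)\|\le L\exp(-t/L)\quad(x\in U,\ t\ge0). \tag{8}$$

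*Remark 1.* The last condition in (8) holds for every such oscillator once $L$ is large. Indeed, $\Pi_{\Phi_tx}D\Phi_t=D\Phi_t\Pi_x$, and along $\Gamma$ the continuous invariant bundle $\ker d\phi$ is the stable Floquet bundle. Some $D\Phi_{t_1}$ therefore contracts it on a neighborhood of $\Gamma$. All of $\overline U$ enters that neighborhood for good within a bounded time.

*Remark 2.* Thickness is a mild restriction. Suppose that $\Gamma$ and the forward orbit of a compact set lie in $W$. Take a small $r$-neighborhood of their union, and let $U$ be its forward orbit. Then $U\Subset W$. Since $U$ is swept out in finite time, it is a union of uniformly bi-Lipschitz images of $r$-balls, and hence thick.

Constants $C,c,h_0>0$ may depend on $n,\alpha,s,\omega,L,U,V,W,\varrho,c_*$ and the probability exponent $p$ below. They do not depend on $N,\sigma,\kappa,\ell$ or $f\in\mathcal O(L)$. Throughout,
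$$\nu=h^{\alpha+1}.$$

We will twice use the following *sojourn bound*. If a curve $y:[0,1]\to\mathbb R^n$ has $|\ddot y|\le C$, then the times at which $|\dot y|\ge c$ and $y$ lies in a given ball of radius $r$ have measure $O(r)$. To prove it, divide $[0,1]$ into boundedly many intervals on which $\dot y$ varies by at most $c/2$. If the speed reaches $c$ in one of them, some linear coordinate increases at rate at least $c/2$ throughout that interval.

### 2. Recovering a closed form from integrals along trajectories

Summing errors until a trajectory approaches $\Gamma$ would lose a logarithm. Differentiating the flow repeatedly would require a smoother $f$. The next two lemmas avoid both, by comparing nearby trajectories for a fixed time.

**Lemma 1.** *Let $f\in\mathcal O(L)$, and let $\gamma$ be a bounded continuous closed form on $U$ with*
$$\Big|\int_0^t\langle\gamma,f\rangle(\Phi_\tau x)\,d\tau\Big|\le\vartheta\qquad(x\in U,\ 0\le t\le1).$$
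*If $[x,y]\subset U$ and $|x-y|\le\omega/L$, then for every $t_0\ge0$,*
$$\Big|\int_{[x,y]}\gamma\Big|\le(2t_0+6)\vartheta+L\exp(-t_0/L)\,|x-y|\,\|\gamma\|_{C^0(U)}.$$

*Proof.* For $r\in[0,1]$ put
$$z(r)=x+r(y-x),\qquad t(r)=t_0+1-\omega^{-1}\int_{[x,z(r)]}d\phi\ \in[t_0,t_0+2].$$
By invariance of $d\phi$, the curve $\tilde z(r)=\Phi_{t(r)}z(r)$ satisfies
$$\tilde z'(r)=\Pi_{\tilde z(r)}D\Phi_{t(r)}(z(r))(y-x).$$
By (8), its length is at most $L\exp(-t_0/L)|x-y|$.

The map $(r,r')\mapsto\Phi_{r't(r)}z(r)$ takes the unit square into $U$, so $\gamma$ integrates to zero around its boundary. That boundary consists of $[x,y]$, the curve $\tilde z$, and two trajectory segments. Each trajectory segment contributes at most $(t_0+3)\vartheta$. ∎

**Lemma 2.** *For each $C_1\ge1$ there are $C,h_0$ with the following property. Let $f\in\mathcal O(L)$ and $0<h\le h_0$, and let $\gamma$ be closed on $W$ with $\|\gamma\|_\alpha\le2L$. Suppose that*
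$$\Big|\int_0^t\langle M_0\gamma,f\rangle(\Phi_\tau x)\,d\tau\Big|\le C_1\big(\nu+h\|\gamma\|_{C^0(U^{C_1h})}\big) \tag{9}$$
*for all $x\in U$ and $0\le t\le1$. Then $\|\gamma\|_{C^j(U)}\le Ch^{\alpha-j}$ for $0\le j\le k$.*

*Proof.* Put $H=\Lambda h$, with $\Lambda\ge C_1$ to be chosen, and $S=\|\gamma\|_{C^0(U^H)}$. Once $\Lambda$ is fixed, we take $h_0$ small enough that $U^{3H}\subset W$ and $2H\le\min(1,\omega/L)$.

Fix $x\in U$ and a ball $B\subset U\cap B(x,H)$ of radius $c_UH$. Write $\gamma=du$ on $B(x,3H)$, and let $P$ be the Taylor polynomial of $u$ at $x$ of degree $k+1$. On this ball,
$$|D^r(u-P)|\le CH^{\alpha+1-r}\qquad(0\le r\le k+1).$$

The form $M_0\gamma$ is closed on $U$, is bounded there by $S$, and has primitive $M_0u$ on $B$. Lemma 1 therefore gives
$$\operatorname{osc}_BM_0P\le(2t_0+6)C_1(\nu+hS)+2L\exp(-t_0/L)HS+CH^{\alpha+1}.$$

Rescale $B(x,H)$ to the unit ball. On polynomials of degree at most $k+1$, the operator $M_0$ is the identity plus a degree-lowering operator, and the latter is uniformly bounded because $h/H\le1$. Hence $M_0$ has a uniformly bounded inverse on these polynomials modulo constants. Equivalence of norms yields
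$$\sup_{B(x,H)}|D^{j+1}P|\le CH^{-j-1}\operatorname{osc}_BM_0P.$$

Combining the three estimates and taking the supremum over $x$, we obtain
$$H^j\|D^j\gamma\|_{C^0(U^H)}\le C_2\Big[(t_0+3)C_1\frac{\nu+hS}H+\exp(-t_0/L)S+H^\alpha\Big], \tag{10}$$
where $C_2$ does not depend on $t_0$ or $\Lambda$.

Choose $t_0$ with $C_2\exp(-t_0/L)\le1/4$, and then $\Lambda$ with $C_2(t_0+3)C_1/\Lambda\le1/4$. For $j=0$, (10) becomes $S\le S/2+Ch^\alpha$. Substituting $S\le Ch^\alpha$ back into (10) proves the remaining cases. ∎

The first consequence is an infinite-dimensional counterpart of the coercivity estimate [1, Lemma 4].

**Theorem 1.** *Let $f\in\mathcal O(L)$, and let $\beta$ be closed on $W$ with $\|\beta\|_\alpha\le L$. For $0\le j\le k$,*
$$\|\beta-d\phi\|_{C^j(U)}\le C\Big(\int_W(\langle\beta,f\rangle-\omega)^2dx\Big)^{\frac{\alpha-j}{2\alpha+n+1}}.$$

*Remark 3.* In the setting of [1], with total noise power $\kappa$ and optimization tolerance $\epsilon$, Theorem 2 there bounds the limiting noiseless cost of least squares by $C(\kappa+\epsilon)$. Suppose that the model class lies in our Hölder ball and that the limiting sampling measure dominates a multiple of Lebesgue measure on $W$. Then Theorem 1 bounds the limiting $C^j(U)$ error of that estimator by $C(\kappa+\epsilon)^{(\alpha-j)/(2\alpha+n+1)}$.

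*Proof of Theorem 1.* Put $\gamma=\beta-d\phi$, and take any $h>0$ with $h^{2\alpha+n+1}\ge\int_W\langle\gamma,f\rangle^2$. It suffices to show $\|\gamma\|_{C^j(U)}\le Ch^{\alpha-j}$. This is immediate if $h>h_0$, so suppose $h\le h_0$. On $U$,
$$|\langle M_0\gamma,f\rangle-M_0\langle\gamma,f\rangle|\le Ch\|\gamma\|_{C^0(U^h)}.$$
Also,
$$\int_0^tM_0\langle\gamma,f\rangle(\Phi_\tau x)\,d\tau=\int_WZ\,\langle\gamma,f\rangle,$$
where $Z\ge0$ and $\int Z=t\le1$. Since $|f|\ge\omega/L$, the sojourn bound gives $Z\le Ch^{1-n}$. By Cauchy–Schwarz, the last integral is at most $C\nu$ in absolute value. Thus (9) holds, and Lemma 2 applies. ∎

### 3. Estimation from noisy observations

#### a. Consistency for general classes

In this subsection the assumptions on the oscillator and the states are those of the first part of [1, Theorem 3]:

- The field $f$ is $C^1$, and the states lie in a compact subset $K$ of the basin.
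- The class $\mathcal F$ is a $C^0(K)$-compact set of closed forms containing $d\phi$.
- Almost surely, $J_N(\beta)=N^{-1}\sum_i(\langle\beta,f\rangle(x_i)-\omega)^2$ converges uniformly on $\mathcal F$ to $J(\beta)=\int(\langle\beta,f\rangle-\omega)^2d\mu$, for a probability measure $\mu$ on $K$.
- The set $U\subset\operatorname{supp}\mu$ is a forward invariant open neighborhood of $\Gamma$.

For the noise, suppose there is a filtration $(\mathcal G_i)$ such that $x_i$ is $\mathcal G_{i-1}$-measurable, $e_i$ is $\mathcal G_i$-measurable, and almost surely
$$\mathbb E(e_i\mid\mathcal G_{i-1})=0,\qquad\mathbb E(|e_i|^2\mid\mathcal G_{i-1})\le\sigma^2,\qquad\limsup_N\frac1N\sum_{i\le N}|b_i|^2\le\kappa.$$

Let $\mathcal B$ be the set of 1-Lipschitz functions $K\to[-1,1]$, and define
$$\widehat G_N(\beta)=\sup_{\psi\in\mathcal B}\Big|\frac1N\sum_i\psi(x_i)\big(\langle\beta(x_i),\dot x_i\rangle-\omega\big)\Big|.$$

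**Theorem 2.** *Suppose that $\beta_N\in\mathcal F$ satisfies $\widehat G_N(\beta_N)\le\widehat G_N(d\phi)+\epsilon$. Then, almost surely,*
$$\limsup_N\|\beta_N-d\phi\|_{C^0(U)}\le\Omega(\kappa+\epsilon),$$
*where $\Omega$ is deterministic, does not depend on $\sigma$, and satisfies $\Omega(0)=\lim_{t\downarrow0}\Omega(t)=0$.*

*Proof.* By the martingale strong law, $N^{-1}\sum_i\langle\gamma(x_i),e_i\rangle\to0$ almost surely for each continuous form $\gamma$, and $\limsup N^{-1}\sum_i|e_i|\le\sigma$. Using finite nets, the first convergence is uniform over the compact set $\{\psi\beta:\psi\in\mathcal B,\ \beta\in\mathcal F\}$.

Let $G_N$ be $\widehat G_N$ with $\dot x_i$ replaced by $f(x_i)$, and let $M$ bound the forms in $\mathcal F$. Then $\limsup_N\sup_{\mathcal F}|\widehat G_N-G_N|\le M\sqrt\kappa$. Since $G_N(d\phi)=0$,
$$\limsup_NG_N(\beta_N)\le2M\sqrt\kappa+\epsilon.$$

The residuals $\langle\beta,f\rangle-\omega$ form a compact subset of $C^0(K)$. So for each $\delta>0$ there is $\Lambda_\delta$ such that every residual lies within $\delta$ of $\Lambda_\delta\mathcal B$. This gives $J_N\le\Lambda_\delta G_N+C\delta$ on $\mathcal F$, with $C$ a bound for the residuals. Consequently,
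$$\limsup_NJ(\beta_N)\le\inf_{\delta>0}\big[\Lambda_\delta(2M\sqrt\kappa+\epsilon)+C\delta\big].$$
The right side is zero when $\kappa+\epsilon=0$ and tends to zero with $\kappa+\epsilon$.

Finally, $J(\beta)=0$ forces (1) on $U$, so $\beta=d\phi$ there. By compactness, $\sup\{\|\beta-d\phi\|_{C^0(U)}:\beta\in\mathcal F,\ J(\beta)\le t\}$ tends to zero as $t\downarrow0$. ∎

#### b. Assumptions for the rates

From now on $N\ge2$, the states follow (S1) or (S2), and $h$ is given by (4). Conditionally on the states, we assume
$$\mathbb E\exp\Big(\sum_iv_i\cdot e_i\Big)\le\exp\Big(\frac{\sigma^2}2\sum_i|v_i|^2\Big)\quad\text{for all }(v_i),\qquad\frac1N\sum_i|b_i|^2\le\kappa. \tag{11}$$
The $b_i$ may depend on all the states and all the $e_i$.

We take $h\le h_0$, with $h_0$ small. Under (S1), $\ell\le h$. Also $\ell\ge cN^{-1/n}$, because every cell in $W$ is occupied. Under (S2), $Nh^n\ge\log N$. In both cases $h\ge cN^{-1/n}$.

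The weight $w_i$ is supported in $B(x_i,Ch)$, and for $j\le2$,
$$\max_i|D^jw_i(x)|\le CN^{-1}h^{-n-j},\qquad\sum_i|D^jw_i(x)|\le Ch^{-j}. \tag{12}$$

To check this under (S1), note that least squares is an orthogonal projection. The fit to data with a single entry 1 and all others 0 is therefore at most 1 in absolute value at the states of the group. By the choice of $J$, it is at most 2 on the block. Thus $|\lambda_i|\le2/q$, $\int|\lambda_i|\le C/N$ and $\sum_i|\lambda_i|\le2J^n$, which give (12). Since $I$ reproduces polynomials, we also have, on each block $Q\subset W$,
$$\sup_Q|IG-G|\le C\inf_{\deg P\le k+1}\sup_Q|G-P|. \tag{13}$$

Under (S2), the first bound in (12) is deterministic. The second holds in expectation. It also holds for all $x$ on the event that every $h$-ball contains at most $CNh^n$ states. By Chernoff's inequality and a covering of $W$, this event fails with probability smaller than any prescribed power of $1/N$ if $C$ is large.

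#### c. Performance of the estimated form

Fix an open set $V'$ with $V\Subset V'\Subset W$. On $V'$ write $F_a=g_a+\xi_a$, where
$$g_a(x)=\sum_iw_i(x)\pi_a\Big(\frac{x_i-x}h\Big)f(x_i)\quad\text{under (S1)},\qquad g_a=M_af\quad\text{under (S2)}.$$
In both cases $g_a$ is deterministic.

**Lemma 3.** *Let $f\in\mathcal O(L)$. On $V'$ we have $|g_0-f|\le Ch$, $|Dg_0|\le C$, $|g_a|\le Ch$ for $a\ge1$, and*
$$\Big|\sum_a\langle M_ad\phi,g_a\rangle-\omega\Big|\le C\nu. \tag{14}$$

*Proof.* Applied to a constant field, the formula for $g_a$ returns that constant if $a=0$ and zero otherwise. Subtracting the constant $f(x)$ and using the Lipschitz bound on $f$, together with (12) under (S1), proves the first three claims.

For (14), fix $x$ and define the polynomial form
$$P(x+hz)=\sum_aM_ad\phi(x)\,\pi_a(z).$$
This is the weighted orthogonal projection of $d\phi$ onto polynomials of degree at most $k$. Comparison with the Taylor polynomial at $x$ shows that $R=d\phi-P$ is $O(h^\alpha)$ on $B(x,Ch)$, and that all derivatives of $P$ are $O(1)$ there. Orthogonality gives $M_0R(x)=0$.

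Put $G=\langle P,f\rangle=\omega-\langle R,f\rangle$. Then
$$M_0G(x)-\omega=-\int\varrho(z)\big\langle R(x+hz),f(x+hz)-f(x)\big\rangle dz=O(\nu).$$
Under (S2), the sum in (14) equals $M_0G(x)$, and we are done.

Under (S1), it equals $M_0(IG)(x)$. We apply (13) in two ways on each block $Q$ meeting $B(x,h)$.

- Since $G$ has bounded $s$-Hölder norm there and $\lceil s\rceil-1\le k+1$, we get $|IG-G|\le C\ell^s$.
- Replacing $f$ by its value at the center of $Q$ changes $\langle R,f\rangle$ by $O(h^\alpha\ell)$. Moreover, $R$ is within $O(\ell^\alpha)$ of a polynomial of degree at most $k$ on $Q$. Hence $|IG-G|\le C(\ell^\alpha+\nu)$.

The better of these bounds is at most $C(\ell^m+\nu)\le C\nu$. ∎

Choose $\chi,\chi'\in C_c^\infty(V';[0,1])$ with $\chi=1$ on $V$ and $\chi'=1$ on $\operatorname{supp}\chi$. Let $\Theta$ be the flow of the deterministic field $\chi'g_0$, and let $\Psi$ be the flow of $\chi'g_0+\chi\xi_0$. The latter field equals $F_0$ on $V$. Collect all the random terms in one vector-valued function on $\mathbb R^n$:
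$$\xi=\chi\cdot\Big((\xi_a)_a,\ \sum_a\langle M_ad\phi,\xi_a\rangle\Big).$$

**Lemma 4.** *For each $p>0$, with probability at least $1-N^{-p}$, the bounds*
$$|D^j\xi(x)|\le C\nu h^{-j-1/2},\qquad\Big|\int_0^t(D^j\xi)(\Theta_\tau x)\,d\tau\Big|\le C\nu h^{-j}t^{1/2} \tag{15}$$
*hold for all $x\in\mathbb R^n$, $t\in[0,1]$ and $j\in\{0,1\}$.*

*Proof.* For $t\le h$ the second bound follows from the first, so take $t\ge h$.

The contribution of the errors to $\xi$ has the form $\sum_iA_i(x)(e_i+b_i)$. The matrices $A_i$ are supported in $B(x_i,Ch)\cap\operatorname{supp}\chi$, and they satisfy (12) by the product rule. Put
$$Z_i=\int_0^t(D^jA_i)(\Theta_\tau x)\,d\tau.$$

By Lemma 3, trajectories of $\Theta$ have bounded acceleration, and their speed on $\operatorname{supp}\chi$ is at least $\omega/(2L)$. The sojourn bound and (12) give $\max_i|Z_i|\le CN^{-1}h^{1-n-j}$ and $\sum_i|Z_i|\le Cth^{-j}$. Therefore
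$$\sum_i|Z_i|^2\le CtN^{-1}h^{1-n-2j},\qquad\sum_i|D^jA_i(x)|^2\le CN^{-1}h^{-n-2j}. \tag{16}$$

Apply Cauchy–Schwarz to the $b_i$, and the sub-Gaussian tail bound from (11) to the $e_i$. At fixed $(x,t)$, the two contributions are at most $C(N\kappa+\sigma^2\log N)^{1/2}$ times the square roots of the bounds in (16). By (4),
$$N\kappa+\sigma^2\log N\le N\nu^2h^{n-1},$$
which gives (15) for these contributions. Increasing $C$ makes the failure probability smaller than any prescribed power of $1/N$.

Under (S2), $\xi$ also contains the independent centered sum $\sum_i\big(A_if(x_i)-\mathbb E[A_if(x_i)]\big)$. The bounds (16) hold in expectation. Put $\lambda=h^{1-n}\log N/N$, so that $\lambda\le\nu^2\le h\le t$. Bernstein's inequality bounds the integrated and pointwise contributions by
$$Ch^{-j}\big(\sqrt{t\lambda}+\lambda\big)\qquad\text{and}\qquad Ch^{-j}\big(\sqrt{\lambda/h}+\lambda/h\big),$$
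with a failure probability of the same kind. These bounds also imply (15).

It remains to make the estimates uniform. Only $x\in\operatorname{supp}\chi'$ matters. Since $h\le1$, (4) and (11) give $\sum_i|e_i+b_i|^2\le CN^2$, outside an event of probability at most any prescribed power of $1/N$. By (12) and $h\ge cN^{-1/n}$, the left sides of (15) are then $N^C$-Lipschitz in $(x,t)$. For $t\ge h$, the right sides are at least $N^{-C}$. A union bound over a net of polynomial size finishes the proof. ∎

The cost (3) integrates the noise along $\Psi$, which depends on that same noise. When $\alpha<1/2$, the bound on $D\xi$ in (15) diverges, so Grönwall's inequality alone cannot transfer (15) to $\Psi$. The following deterministic argument does.

**Lemma 5.** *If (15) holds, then for all $x$ and $t\in[0,1]$,*
$$\Big|\int_0^t\xi(\Psi_\tau x)\,d\tau\Big|+|\Psi_tx-\Theta_tx|\le C\nu.$$

*Proof.* Define
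$$\Xi_t(x)=\int_0^t\xi(\Theta_\tau x)\,d\tau,\qquad\Delta_t(x)=\int_0^t\xi(\Psi_\tau x)\,d\tau-\Xi_t(x),\qquad E(t)=\sup_{x,\ t'\le t}|\Delta_{t'}(x)|.$$

Both $D\Theta_\tau$ and $\partial_\tau D\Theta_\tau$ are bounded on $[0,1]$. Integrating by parts in $D\Xi_t=\int_0^t(D\xi)(\Theta_\tau x)D\Theta_\tau\,d\tau$ and using (15) gives
$$|D\Xi_t|\le C\nu h^{-1}t^{1/2}. \tag{17}$$

Grönwall's inequality, applied only to the Lipschitz field $\chi'g_0$, gives
$$|\Psi_tx-\Theta_tx|\le C\sup_{t'\le t}\Big|\int_0^{t'}\xi(\Psi_\tau x)\,d\tau\Big|\le C\min\big\{\nu h^{-1/2}t,\ \nu t^{1/2}+E(t)\big\}. \tag{18}$$
The first alternative, together with $|D\xi|\le C\nu h^{-3/2}$, yields $E(t)\le C\nu^2h^{-2}t^2$. In particular, $E(t)/t\le C\nu^2/h$ for $t\le h$.

For longer times, the flow property gives
$$\Delta_{2t}(x)=\Delta_t(x)+\Delta_t(\Psi_tx)+\Xi_t(\Psi_tx)-\Xi_t(\Theta_tx).$$
By (17), (18) and $\nu\le h$, for $t\le1/2$ we obtain
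$$\frac{E(2t)}{2t}\le(1+Ct^{1/2})\frac{E(t)}t+\frac{C\nu^2}h.$$

Iterate from the dyadic time in $(h/2,h]$ up to 1. The product of the factors $1+Ct^{1/2}$ over dyadic times is bounded, so
$$E(1)\le C\nu^2h^{-1}\log(2/h)=C\nu\,h^\alpha\log(2/h)\le C\nu.$$
The conclusion now follows from (15) and (18). ∎

**Theorem 3 (upper bound).** *Let $\alpha>0$, $1\le s\le\alpha+1$ and $p>0$. There are $C,h_0$ such that the following holds. Suppose that $f\in\mathcal O(L)$, the states follow (S1) or (S2), the errors satisfy (11), and the bandwidth (4) is at most $h_0$. Then, with probability at least $1-N^{-p}$, every output of the algorithm satisfies*
$$\|\widehat{d\phi}-d\phi\|_{C^j(U)}\le Ch^{\alpha-j}\qquad(0\le j\le k).$$

*Remark 4 (unknown sampling density).* Suppose the states are independent with an unknown density bounded below on $W$. By Chernoff's inequality, (S1) holds with $\ell=C(\log N/N)^{1/n}$, with probability at least $1-N^{-p}$. Conditioning on the states then gives the rate (5) whenever (7) fails. This covers all $\alpha$ and $s$ in dimensions two and three, and $s=\alpha+1$ in every dimension.

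*Remark 5 (unknown frequency).* As in [1], our cost uses $\omega$. The proof never uses the normalization $\int_\Gamma d\phi=2\pi$. If only $\omega\in[1/L,L]$ is known, one can replace $\omega$ by 1 in (3) and optimize over the ball of radius $L^2$. This estimates $d\phi/\omega$, which has the same isochrons, at the same rate.

*Proof of Theorem 3.* Work on the event of Lemma 4. Every curve allowed in (3) is a trajectory of $\Psi$. Hence (14) and Lemma 5 give $\widehat C(d\phi)\le C\nu$, and so $\widehat C(\widehat{d\phi})\le C\nu$.

Put $\gamma=\widehat{d\phi}-d\phi$. This form is closed, and $\|\gamma\|_\alpha\le2L$.

Let $x\in U$ and $t\le1$. Lemma 3 and Grönwall's inequality give $|\Theta_tx-\Phi_tx|\le Ch$. With Lemma 5, this gives
$$|\Psi_tx-\Phi_tx|\le C_3h.$$
So for small $h_0$, the $\Psi$-trajectory from $x$ stays in $V$ up to time 1 and is allowed in (3). Subtracting the two integrated residuals, we find
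$$\Big|\int_0^t\sum_a\langle M_a\gamma,F_a\rangle(\Psi_\tau x)\,d\tau\Big|\le C\nu. \tag{19}$$

Set $S=\|\gamma\|_{C^0(U^{(C_3+1)h})}$. Terms with $a\ge1$ occur only when $\alpha>1$. For them, Lemmas 3 and 4 give $|F_a|\le C(h+\nu h^{-1/2})\le Ch$, so they contribute at most $ChS$ to (19).

The term $a=0$ is the line integral of the closed form $M_0\gamma$ along the $\Psi$-trajectory. The straight-line homotopy to the $\Phi$-trajectory from $x$ stays in $U^{C_3h}$. The two line integrals therefore differ by the integral over the segment joining their endpoints, which is at most $C_3hS$. We conclude that
$$\Big|\int_0^t\langle M_0\gamma,f\rangle(\Phi_\tau x)\,d\tau\Big|\le C(\nu+hS).$$
This is (9) for a suitable $C_1$, and Lemma 2 completes the proof. ∎

#### d. Limits on the performance of any algorithm

Call the states *quasi-uniform* if they satisfy (S1) and are pairwise at least $c_*\ell$ apart. In that case $\ell\asymp N^{-1/n}$.

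**Theorem 4 (lower bound).** *Let $f_0$ be a $C^\infty$ oscillator of frequency $\omega$ whose basin contains $\overline W$, and for which $U$ is a forward invariant neighborhood of the cycle. For all sufficiently large $L$ there are $c,h_0>0$, depending also on $f_0$, with the following property.*

*Let the $e_i$ be independent $N(0,\sigma^2\mathrm{Id})$ vectors, independent of the states. Assume either quasi-uniform states and $0\le\sigma\le1$, or (S2) and $c_*\le\sigma\le1$. Suppose that the bandwidth (4) is at most $h_0$, and let $0\le j\le k$. Then for every estimator $\tilde\beta$ there are $f\in\mathcal O(L)$ and errors $b_i$ satisfying (11) such that*
$$\mathbb P\big(\|\tilde\beta-d\phi\|_{C^j(U)}\ge ch^{\alpha-j}\big)\ge\tfrac14.$$

*Remark 6.* Theorems 3 and 4 together give (5), (6) and their versions for derivatives. All the oscillators in the proof have the same orbits, cycle and period as $f_0$, so knowing these would not improve the rates.

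*Proof of Theorem 4.* **Time changes.** Let $d\phi_0$ be the form of $f_0$. For $u\in C_c^\infty(U)$ put
$$v=\langle du,f_0\rangle,\qquad f_u=\frac{\omega}{\omega+v}f_0,$$
and suppose that
$$\|du\|_\alpha\le1,\qquad\|v\|_s\le\omega/2. \tag{20}$$

The field $f_u$ has the same oriented orbits and Poincaré maps as $f_0$. The closed form $d\phi_0+du$ pairs with $f_u$ to give $\omega$, and has integral $2\pi$ on $\Gamma$. Hence $f_u$ has frequency $\omega$ and Temporal 1-Form $d\phi_0+du$.

Its flow is $\Phi^u_t(x)=\Phi^0_{\tau(t,x)}(x)$, with $\tau\ge2t/3$. The projections $\Pi^u$ are uniformly bounded and annihilate $f_0$, so
$$\Pi^uD\Phi_t^u=\Pi^u\Pi^0(D\Phi^0_\tau)\big|_{\tau=\tau(t,x)}.$$
By Remark 1, this decays exponentially, uniformly in $u$. Thus, for large $L$, every $u$ satisfying (20) gives $f_u\in\mathcal O(L)$.

**Perturbations along a tube.** Fix a smooth flow box compactly contained in $U$, with coordinates $y=(t,z)\in(-t_1,t_1)\times(-1,1)^{n-1}$ in which $f_0=\partial_t$. Using these coordinates changes the norms below only by constant factors.

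Take $\theta\in C_c^\infty(-t_1,t_1)$ with $\theta(0)=1$. Take a smooth $\psi$ supported in the open unit ball of $\mathbb R^{n-1}$ and equal to $\exp(z_1)$ near zero. For a small constant $\delta>0$ and $|z_0|\le1/2$, put
$$u(t,z)=\delta h^{\alpha+1}\theta(t)\,\psi\big((z-z_0)/h\big). \tag{21}$$
Since $s\le\alpha+1$, condition (20) holds for small $\delta$. Moreover,
$$\|du\|_{C^j(U)}\ge c\delta h^{\alpha-j},\qquad|f_u-f_0|\le C\delta h^{\alpha+1}. \tag{22}$$

Up to a constant factor, the bandwidth (4) is the largest of
$$h_1=\kappa^{\frac1{2\alpha+n+1}},\qquad h_2=\Big(\frac{\sigma^2\log N}N\Big)^{\frac1{2\alpha+n+1}},\qquad h_3=\ell^{\frac m{\alpha+1}},$$
with $h_3$ omitted under (S2). Replace $h$ by this maximum. For quasi-uniform states we still have $h\ge\ell$, so the support of $u$ contains at most $Ch^{n-1}\ell^{-n}\le CNh^{n-1}$ states. Hence
$$\frac1N\sum_i|(f_u-f_0)(x_i)|^2\le C\delta^2h^{2\alpha+n+1}. \tag{23}$$
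Under (S2), (23) holds in expectation.

**Case $h=h_1$.** Compare $f_0$, taken with $b_i=0$, and $f_u$, taken with $b_i=(f_0-f_u)(x_i)$. If the latter errors have mean square greater than $\kappa$, set them to zero instead. By (23) and Markov's inequality, this happens with probability at most $1/2$ for small $\delta$.

The two laws of the data are then within total variation distance $1/2$, so every test between them errs with probability at least $1/4$ under one of them. By (22), an estimate with error below $c\delta h^{\alpha-j}/2$ identifies the correct law. This proves the claim.

**Case $h=h_2$.** Vary $z_0$ to obtain $M\ge ch^{1-n}$ functions (21) with disjoint supports. Their forms are pairwise at least $c\delta h^{\alpha-j}$ apart in $C^j(U)$. Since $\sigma\le1$ and $h_0$ is small, $M\ge16$ and $\log M\ge c\log N$.

Take $b_i=0$. By (23), each law has Kullback–Leibler divergence from the law for $f_0$ at most
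$$C\delta^2Nh^{2\alpha+n+1}/\sigma^2=C\delta^2\log N\le\tfrac14\log M$$
for small $\delta$. By Fano's inequality, every test among the $M$ laws has worst-case error probability at least $1-\frac14-\frac{\log2}{\log M}\ge\frac12$. The claim follows as before.

**Case $h=h_3$.** We modify (21) so that it changes no observation. Let $y_i$ be the coordinates of the states in the flow box. They are pairwise at least $2\ell'$ apart, for some $\ell'=c\ell$. Choose a smooth $\zeta$ supported in the open unit ball of $\mathbb R^n$ with $\partial_t\zeta(0)=1$, and put
$$u_1(y)=\sum_i\partial_tu(y_i)\,\ell'\,\zeta\big((y-y_i)/\ell'\big),\qquad\tilde u=u-u_1.$$
The nonzero summands have disjoint supports inside the box, and $\partial_t\tilde u(y_i)=0$ for every $i$. Therefore $f_{\tilde u}=f_0$ at all states.

Since $|\partial_tu|\le C\delta h^{\alpha+1}=C\delta\ell^m$, we have $|D^ru_1|\le C_r\delta\ell^{m+1-r}$ for every $r$. Interpolation gives $\|du_1\|_m\le C\delta$. As $m=\max(\alpha,s)$, the function $\tilde u$ satisfies (20) for small $\delta$.

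The correction is also negligible in the norm of interest:
$$\frac{\|du_1\|_{C^j(U)}}{\delta h^{\alpha-j}}\le C\ell^{\frac{m(j+1)}{\alpha+1}-j}.$$
The exponent is positive because $m\ge\alpha>j$. So for small $h_0$, (22) gives $\|d\tilde u\|_{C^j(U)}\ge c\delta h^{\alpha-j}/2$.

With $b_i=0$, the oscillators $f_0$ and $f_{\tilde u}$ generate data with the same law. For one of them, the error of $\tilde\beta$ is therefore at least $c\delta h^{\alpha-j}/4$ with probability at least $1/2$. ∎
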